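# Selling Lotteries in Segmented Markets: Additive Approximation Schemes for Correlated Unit-Demand Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study revenue maximization with unlimited supply for unit-demand consumers whose values follow a given mixture of finite product distributions. The market has any number of segments, and values are independent within each. The model contains explicit consumer lists, for which product prices are hard to approximate, and independent values, for which there are exponentially many consumer types. Consumers are risk neutral and buy at most one lottery over the products. Let $N$ be the input size and $W$ the expected highest value of a consumer.

We give two randomized algorithms that output implicitly described menus of lotteries. The first runs in time $N^{O(\log(1/\varepsilon))}$ and comes within $\varepsilon W$ of the revenue of the best product prices. Achieving this with product prices is NP-hard for small constant $\varepsilon$. The second comes within $\varepsilon W$ of the *optimal mechanism*, in quasi-polynomial time for fixed $\varepsilon$. If the non-zero values lie within a constant factor of each other, both guarantees are multiplicative.

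We also consider arbitrary distributions given by samples, with values in $[1,H]$ for a large constant $H$. Assuming subexponential hardness of learning parity with noise, polynomial time algorithms lose a factor $\Omega(\log H)$ against the best small menu. Under this assumption, a question of Dughmi, Han and Nisan has a negative answer.

## 1 Introduction

An online seller rarely treats its customer records as a complete list of future buyers. More often it summarizes them as market segments, such as business travelers, families and students. Each segment has its own tastes, and its members differ by individual variation from product to product. Finite mixtures of logit models are a familiar example [23]. Once such a model has been fitted, the seller has to decide what to offer at which price.

The algorithmic study of this decision started from explicit lists of consumers, in the *non-parametric multi-product pricing* problem of Rusmevichientong, Van Roy and Glynn [26] and the *envy-free pricing* problem of Guruswami et al. [21]. A single price for all products gives a logarithmic approximation. Briest and Krysta [9] proved that for min-buying consumers a power of the logarithm must be lost, under a standard complexity assumption. Later work raised the exponent to $1-\varepsilon$ and covered utility maximizing consumers as well [12, 13].

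Two ways around this hardness are known. Briest, Chawla, Kleinberg and Weinberg [8] let the seller price *lotteries* over the products. An optimal menu of lotteries can earn far more than any product prices, and it is the solution of a linear program with one lottery per consumer type. The other way is to assume that values are *independent*. There are then exponentially many types, but product prices are within a constant factor of optimal [14, 15], and Kothari et al. [22] give a quasi-polynomial approximation scheme for the optimal menu.

A segmented market has the difficulties of both cases. The linear program has exponential size, and product prices are hard to optimize and can be far from optimal. To our knowledge, the best guarantee for $K$ segments and non-zero values in $[1,H]$ has been the factor $O(\min\{K,\log H\})$, obtained by serving one segment or by using one price.

Our main contribution is a pair of additive approximation schemes for segmented markets. The number of segments enters their running time only through the input size.

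**1.1 Related Work.** For independent values, approximation schemes for the best product prices are due to Cai and Daskalakis [10] and to Bowers et al. [7]. Exactly optimal lotteries are intractable even there [16]. The scheme of [22] groups products with similar distributions and exploits the resulting symmetry. With many segments no two products need be similar. Cai and Oikonomou [11] treat Markov random fields, with approximation factors that depend on the strength of the interactions.

Dughmi, Han and Nisan [19] study arbitrary distributions given by samples. They show that the linear program overfits, and that beating the factor $O(\log H)$ against the optimal menu takes exponentially many samples. Their first open problem asks whether one can efficiently compete with the best menu of $C$ entries, using polynomially more entries.

We use several known ideas. Discounting all prices to make a menu robust is attributed to Nisan in [3]. Revenue is expressed through the consumer's convex utility function in [17] and the work cited there. Bounding a DNF formula from above by a low-degree polynomial goes back to Bazzi [4] and Razborov [25]. Cutting at a suitable scale and replacing the fine part by its typical value resembles the sparsification of Gaussian suprema by De et al. [18]. Our hardness result uses a protocol of Aaronson and Wigderson [1], which was brought to hardness of approximation in [2].

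**1.2 Preliminaries.** There are $n$ products in unlimited supply. A *lottery* is a vector $x\ge 0$ with $|x|=\sum_j x_j\le 1$. A *menu* $M$ is a closed set of lotteries with prices $p\ge0$ that contains $(0,0)$. A consumer with values $v\in\mathbb R^n_{\ge 0}$ buys one entry attaining her utility
$$u_M(v)=\max_{(x,p)\in M}\ \langle x,v\rangle-p .$$
Menus are the same as truthful, individually rational mechanisms for one consumer. A menu is *$h$-sparse* if each lottery in it uses at most $h$ products. Product prices form a 1-sparse menu.

**Definition 1. (Segmented Pricing)** *We are given $K$ segments. Segment $c$ has probability $\lambda_c$, and for each product $j$ a distribution $\mu_{c,j}$ listed by its finitely many rational values and probabilities. A consumer of segment $c$ has values $v\sim\mu_c=\prod_j\mu_{c,j}$. We want a menu $M$ that maximizes the expected payment $\mathrm{rev}(M)$.*

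The optimum is $opt$, and the optimum over product prices is $opt_P$. Benchmarks may break ties in the seller's favor. Our guarantees hold for any tie-breaking.

Let $N$ be the encoding length and $H$ the ratio of the largest to the smallest non-zero value. Let $W$ and $S$ be the expectations of the highest value $v_{(1)}$ and the second highest value $v_{(2)}$. If the best single price earns $r$, then $\Pr[v_{(1)}\ge t]\le r/t$. Integration gives
$$opt_P\le opt\le W\le(1+\ln H)\,opt_P. \tag{1}$$

In the proofs we assume that *in each segment $c$ the highest value is a constant $b_c$*, so that $W=\sum_c\lambda_cb_c$. To arrange this, split each segment according to the highest value $b$ and the first product $j$ that has it. The conditions $v_i<b$ for $i<j$, $v_j=b$, and $v_i\le b$ for $i>j$ preserve independence. The input grows polynomially, and we keep calling its length $N$. Segments with $b_c=0$ are ignored.

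**1.3 Contributions.** *Product Prices:* In time $N^{O(\log(1/\varepsilon))}$ we find a menu with revenue at least $opt_P-\varepsilon W$ (Theorem 2.1). Lotteries are essential here. Product pricing is APX-hard for explicit lists with values in $\{0,1,2\}$ [21], so by (1) the same guarantee is NP-hard to achieve with product prices.

*Optimal Menus:* For fixed $\varepsilon$ we find a menu with revenue at least $opt-\varepsilon W$ in quasi-polynomial time (Theorem 3.1 and Corollary 3.1). The guarantee is multiplicative if $H$ is bounded. It is also multiplicative if $K$ is bounded, with time quasi-polynomial in $N$ and $H$. We do not obtain a multiplicative scheme when both are unbounded.

*Samples:* Under a cryptographic assumption, the problem posed in [19] has no polynomial time constant factor approximation (Theorem 4.1).

| Consumers given as | Benchmark | Previous | New |
|---|---|---|---|
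| explicit list | $opt$ | exact, polynomial time [8] | – |
| one segment | $opt$ | quasi-polynomial scheme [22] | – |
| $K$ segments | $opt_P$ | factor $O(\min\{K,\log H\})$ | loss $\varepsilon W$, polynomial time |
| $K$ segments | $opt$ | factor $O(\min\{K,\log H\})$ | loss $\varepsilon W$, quasi-polynomial time |
| samples | best small menu | factor $O(\log H)$ [19] | $\Omega(\log H)$ under Assumption 1 |

Figure 1: Running times refer to fixed $\varepsilon$.

*Techniques:* Our algorithm does not choose lotteries directly. For each segment it chooses a low-degree polynomial that caps the utility of the segment's members. It then offers *every* lottery that provably respects all caps, where proofs are sums of squares. Optimizing the caps is a convex problem of small dimension, so sampling does not overfit. We show that every sparse menu has almost tight caps, and that every segmented market has a sparse menu that is almost optimal.

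*Outline:* Section 2 develops the algorithm. Section 3 proves that sparse menus suffice. Section 4 contains the hardness result, and Section 5 lists open problems.

## 2 Competing with Product Prices

**Theorem 2.1.** *For $0<\varepsilon\le1/2$, a randomized algorithm for segmented pricing runs in time $N^{O(\log(1/\varepsilon))}$ and, with probability at least $1-2^{-N}$, returns a menu of revenue at least $opt_P-\varepsilon W$. By (1), revenue $(1-\varepsilon)opt_P$ takes time $N^{O(\log(1/\varepsilon)+\log\log 4H)}$.*

Here and in Section 3 the menu is described by semidefinite constraints. A consumer's best entry can be computed to additive error $\zeta$ in time polynomial in the size of this description and $\log(1/\zeta)$.

**2.1 From Revenue to Utility.** Fix $\gamma\in(0,1)$ and let
$$\Phi(M)=\mathbb E\big[(1-\gamma)\,u_M(v)-u_M((1-\gamma)v)\big].$$

**Lemma 2.1.** *Every menu satisfies $\mathrm{rev}(M)\ge\Phi(M)/\gamma$. If $M_\gamma$ arises from $M$ by multiplying all prices by $1-\gamma$, then $\Phi(M_\gamma)/\gamma\ge(1-\gamma)\,\mathrm{rev}(M)$.*

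*Proof.* Let $v$ buy $(x,p)$ from $M$. Then
$$u_M((1-\gamma)v)\ge(1-\gamma)\langle x,v\rangle-p=(1-\gamma)u_M(v)-\gamma p,$$
which gives the first claim. The second follows from $u_{M_\gamma}((1-\gamma)v)=(1-\gamma)u_M(v)$ and $u_{M_\gamma}(v)\ge u_M(v)+\gamma p$. □

All our revenue guarantees are obtained through $\Phi$, which makes them robust in two ways. If consumers choose only to within $\zeta$ of their best utility, the same calculation loses at most $\zeta/\gamma$. Also, $u_M$ is 1-Lipschitz in the maximum norm. So if the true values can be coupled with the model at expected distance $\rho$ in this norm, then $\Phi$ changes by at most $2\rho$, and we lose at most $4\rho/\gamma$ against the true benchmark. Continuous models can therefore be rounded.

**2.2 Certified Caps on Utility.** Consider functions on a finite product probability space. A function has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. Let $\Sigma_d$ be the cone of sums of squares of such functions. It contains every non-negative function of $d$ coordinates. From now on $1/\eta$ is an integer that is at least 10.

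**Proposition 2.1.** *Let $f$ be the indicator of a union of events, each depending on at most $h$ coordinates. For $0<\zeta\le1/2$, the orthogonal projection $g$ of $f$ onto the functions of degree $O(h\log(1/\zeta))$ satisfies $\mathbb E(f-g)^2\le\zeta$.*

This is a standard fact on the uniform cube. Appendix A transfers it to arbitrary product spaces.

**Lemma 2.2.** *Let $I_1,\dots,I_m$ be indicators, each depending on at most $h$ coordinates, and let $f=\max_i I_i$. There is $P\in\Sigma_d$ with $P-I_i\in\Sigma_d$ for all $i$ and $\mathbb EP\le\mathbb Ef+\eta$, where $d=O(h\log(m/\eta))$. If the $I_i$ depend on distinct single coordinates, $d=O(\log(1/\eta))$ suffices.*

*Proof.* Let $Z=\sum_iI_i$ and $\alpha=\eta/4$. For a function $g$ of degree $d_0$ put
$$P=(1+\alpha)\big(g^2+Z(1-g)^2/\alpha\big).$$
Expanding shows that
$$P-I_i=I_i\,\frac{((1+\alpha)g-1)^2}{\alpha}+(1+\alpha)\Big((1-I_i)g^2+(Z-I_i)\frac{(1-g)^2}{\alpha}\Big).$$
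Indicators equal their squares, so $P$ and $P-I_i$ lie in $\Sigma_{d_0+h}$. If
$$\mathbb Eg^2\le\mathbb Ef+\alpha\quad\text{and}\quad\mathbb E[Z(1-g)^2]\le\alpha^2, \tag{2}$$
then $\mathbb EP\le(1+\alpha)(\mathbb Ef+2\alpha)\le\mathbb Ef+\eta$.

In general, take $g$ from Proposition 2.1 with $\zeta=\alpha^2/m$. As a projection it satisfies $\mathbb Eg^2\le\mathbb Ef$. Moreover $Z(1-g)^2\le m(f-g)^2$ pointwise, so (2) holds.

Now let the $I_i$ depend on distinct single coordinates, so that they are independent. If $\mathbb EZ>\ln(1/\eta)$, then $\mathbb Ef\ge1-\eta$ and we use $P=1$ instead. Otherwise let $g=1-\prod_{i=1}^{d_0}(1-Z/i)$. For $Z\le d_0$ we have $g=f$. For $Z>d_0$ we have $|1-g|=\binom{Z-1}{d_0}\le2^{Z-1}$, so both $g^2$ and $Z(1-g)^2$ are at most $8^Z$. Finally,
$$\mathbb E\big[8^Z\mathbf 1_{Z>d_0}\big]\le2^{-d_0}\,\mathbb E\,16^Z\le2^{-d_0}e^{15\,\mathbb EZ}\le2^{-d_0}\eta^{-15}.$$
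This is at most $\alpha^2$ for some $d_0=O(\log(1/\eta))$, and (2) follows. □

A *cap* for segment $c$ is a function $U_c\in\Sigma_d$ on the support of $\mu_c$. It *certifies* the entry $(x,p)$ if
$$w\mapsto U_c(w)-(1-\gamma)\langle x,w\rangle+p\quad\text{lies in }\Sigma_d. \tag{3}$$

**Lemma 2.3.** *Let $M$ be $h$-sparse. Every segment $c$ has a cap that certifies all entries of $M$ and satisfies*
$$\mathbb E_{\mu_c}U_c\le\mathbb E_{\mu_c}u_M((1-\gamma)w)+2\eta b_c .$$
*Here $d=O(\log(1/\eta))$ if $h=1$, and $d=O(h^2\log(n/\eta))$ in general.*

*Proof.* We may assume $h\le n$. For a set $J$ of $h$ products, let $u_J(w)\in[0,b_c]$ be the utility of $(1-\gamma)w$ from the entries supported in $J$. For each of the $1/\eta$ levels $t=0,\eta b_c,\dots,(1-\eta)b_c$, apply Lemma 2.2 to the at most $n^h$ indicators $\mathbf 1[u_J>t]$. Call the result $P_t$ and let $U_c=\eta b_c\sum_tP_t$.

For every $u\in[0,b_c]$, the number $\eta b_c\sum_t\mathbf 1[u>t]$ lies in $[u,u+\eta b_c]$. Taking $u=\max_Ju_J$ gives the bound on $\mathbb EU_c$. If $(x,p)\in M$ is supported in $J$, the function in (3) equals
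$$\eta b_c\sum_t\big(P_t-\mathbf 1[u_J>t]\big)+\Big(\eta b_c\sum_t\mathbf 1[u_J>t]-(1-\gamma)\langle x,w\rangle+p\Big).$$
The first part lies in $\Sigma_d$. The second is a non-negative function of $h$ coordinates. □

**2.3 The Algorithm.** For caps $U=(U_c)_c$, let $M(U)$ consist of all entries certified by every $U_c$. This set contains $(0,0)$. It is closed because $\Sigma_d$ is closed.

> **CertifiedMenu:** Draw $s=N^{O(d)}/\eta^3$ samples $v^{c,1},\dots,v^{c,s}$ from each segment $c$. Choose caps $U$ and entries $(x^{c,i},p^{c,i})\in M(U)$ that maximize, to within $\eta W$,
> $$\sum_c\lambda_c\Big(\frac{1-\gamma}{s}\sum_i\big(\langle x^{c,i},v^{c,i}\rangle-p^{c,i}\big)-\mathbb E_{\mu_c}U_c\Big).$$
> Return $M(U)$.

To write this as a semidefinite program, let $\phi_c$ be the vector of all indicators $\mathbf 1[w_J=a]$ with $|J|\le d$ and $a$ in the support. It has $N^{O(d)}$ entries, and $\Sigma_d=\{\phi_c^{\top}Q\phi_c:Q\succeq0\}$. Note that $\phi_c^{\top}\phi_c$ is a *constant*, namely the number $\Gamma$ of sets $J$.

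We write $U_c=\phi_c^{\top}Q_c\phi_c$ and bound all traces by a number $B=2^{O(Nd)}$. Appendix B shows that this excludes nothing we need, and that the program can be solved in time polynomial in its size.

**Proposition 2.2.** *With $d$ as in Lemma 2.3, CertifiedMenu runs in time $N^{O(d)}\eta^{-O(1)}$. With probability at least $1-2^{-N}$, its output $\hat M$ satisfies $\Phi(\hat M)\ge\Phi(M)-9\eta W$ for every $h$-sparse menu $M$.*

*Proof.* Let
$$\Psi(U)=(1-\gamma)\,\mathbb E\,u_{M(U)}(v)-\sum_c\lambda_c\,\mathbb E_{\mu_c}U_c .$$

**Soundness:** Sums of squares are non-negative, so (3) gives $u_{M(U)}((1-\gamma)w)\le U_c(w)$ on segment $c$. Hence $\Phi(M(U))\ge\Psi(U)$ for all caps.

**Completeness:** The caps $U^*$ that Lemma 2.3 provides for $M$ satisfy $M\subseteq M(U^*)$. Hence $\Psi(U^*)\ge\Phi(M)-2\eta W$.

**Sampling:** Let $\hat\Psi$ be $\Psi$ with the first expectation replaced by the weighted sample average. The algorithm maximizes $\hat\Psi$ to within $\eta W$.

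Suppose that $\|Q_c-Q'_c\|\le\kappa$ in operator norm for all $c$. Then
$$U'_c+\kappa\Gamma-U_c=\phi_c^{\top}(Q'_c-Q_c+\kappa I)\phi_c\in\Sigma_d .$$
So $(x,p)\in M(U)$ implies $(x,p+\kappa\Gamma)\in M(U')$. By symmetry, the utilities under the two menus differ by at most $\kappa\Gamma$ everywhere.

Take $\kappa=\eta W/\Gamma$. The admissible tuples $(Q_c)_c$ have a $\kappa$-net of size $\exp(N^{O(d)}\log(1/\eta))$. Utilities in segment $c$ lie in $[0,b_c]$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-N}$ the sample average is within $\eta b_c$ of its mean for all net points and all segments. In that event $|\hat\Psi-\Psi|\le3\eta W$ for all admissible caps.

The returned caps therefore have $\Psi\ge\Psi(U^*)-7\eta W$, and the claim follows. □

*Proof of Theorem 2.1.* Let $\gamma=\varepsilon/2$ and $1/\eta=\lceil36/\varepsilon^2\rceil$. The discounted optimal product prices form a 1-sparse menu. Lemma 2.1 and Proposition 2.2 give
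$$\mathrm{rev}(\hat M)\ge(1-\gamma)\,opt_P-9\eta W/\gamma\ge opt_P-\varepsilon W .\qquad\square$$

## 3 Competing with the Optimal Menu

We now show that the same algorithm, with polylogarithmic degree, competes with all mechanisms.

**Theorem 3.1.** *For $\varepsilon,\varepsilon'\in(0,1/2]$, a randomized algorithm for segmented pricing runs in time*
$$\exp\Big(\big(\tfrac{\log N}{\varepsilon\varepsilon'}\big)^{O(1/\varepsilon^2)}\Big)$$
*and, with probability at least $1-2^{-N}$, returns a menu of revenue at least $(1-\varepsilon)opt-\varepsilon S-\varepsilon'W$.*

It is not enough to replace each lottery of an optimal menu by a few samples from it. The menu may have exponentially many entries, and a consumer would pick the one whose sampling error favors her most. We rebuild the small probabilities by a rule that treats each product separately. We then show that whatever another consumer gains from this rule, she could essentially get from the old menu as well.

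**3.1 Sparse Menus Suffice.**

**Proposition 3.1.** *For every menu $M$ and integer $k\ge1$ there is an $h$-sparse menu $M'$ with $h=(\log N/\eta)^{O(k)}$ and $\Phi(M')\ge\Phi(M)-S/k-16\eta W$.*

We use two concentration inequalities.

* **(C)** A sum of independent variables in $[0,\beta b]$ with mean at most $b$ deviates from its mean by more than $\eta b$ with probability at most $2e^{-\eta^2/(3\beta)}$. This is the Chernoff bound.
* **(T)** A convex function of independent variables in $[0,b]$, with Euclidean Lipschitz constant $\sqrt\tau$, deviates from its median by more than $\eta b$ with probability at most $4e^{-\eta^2/(4\tau)}$. This is Talagrand's inequality [27].

*Proof of Proposition 3.1.* Let $\Lambda=\lceil C_0\,\eta^{-4}\ln(N/\eta)\rceil$ for a large constant $C_0$. We construct new entries for each segment. Fix a segment $c$, and write $b=b_c$ and $\mu_j=\mu_{c,j}$. Let $(x(v),p(v))$ be the entry that $v$ buys from $M$, so that $p(v)\le b$.

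**Choosing a scale:** The coordinates of $x(v)$ that are at most $1/\Lambda$ contribute at most $\eta b+v_{(2)}$ to $\langle x(v),v\rangle$. So for some $\delta\in\{\Lambda^{-1},\dots,\Lambda^{-k}\}$, the coordinates in $(\delta/\Lambda,\delta]$ contribute at most
$$\eta b+\mathbb E_{\mu_c}v_{(2)}/k \tag{4}$$
in expectation. We drop these coordinates, and put $\tau=\delta/\Lambda$ and $\beta=\tau/\eta$.

The *light part* $y(v)$ consists of the coordinates that are at most $\tau$. The *heavy part* consists of those above $\delta$, rounded down to multiples of $\eta\delta$. There are at most $1/\delta$ heavy coordinates, so rounding loses mass at most $\eta$. We also round $p(v)$ up to a multiple of $\eta b$.

**Cells:** Group the types of the segment into *cells* $\sigma$ according to their heavy part $x_\sigma$ and rounded price $p_\sigma$. There are at most $L=(n+1)^{1/(\eta\delta)}(1/\eta+1)$ cells. The failure probabilities in (C) and (T) are both at most
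$$\xi=4e^{-\eta^2/(4\beta)}=4e^{-\eta^3\Lambda/(4\delta)}\le\frac{\eta^2}{3KL}, \tag{5}$$
where the inequality holds for large $C_0$ because $n,K\le N$.

Discard the cells of probability below $\eta/L$. Their total probability is at most $\eta$. Conditioned on any remaining cell, an event of probability at most $\xi$ has probability at most $\eta/(3K)$.

**A rule for each product:** Fix a remaining cell $\sigma$. For each value $a$ in the support of $\mu_j$ let
$$z_j(a)=\mathbb E\big[y_j(v)\,\mathbf 1[v_j=a]\ \big|\ \sigma\big],\qquad \pi_j(a)=\min\Big\{1,\frac{z_j(a)}{\beta\mu_j(a)}\Big\}.$$
Then $\beta\mu_j(a)\pi_j(a)\le z_j(a)$ and $\sum_{j,a}z_j(a)\le1-|x_\sigma|$.

The truncation at 1 costs little. Let $X(v)$ count the products $j$ with $z_j(v_j)>\beta\mu_j(v_j)$. Under $\mu_c$, the variable $\beta X$ has mean at most $\sum_{j,a}z_j(a)\le1$. By (C), $\beta X\le2$ except with probability $\xi$. In that case $y(v)$ has mass at most $\tau X\le2\eta$ on these products. Conditioning on $\sigma$, the truncated pairs $(j,a)$ carry total $z$-mass at most $3\eta$.

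Draw independent uniform thresholds $\theta_j\in(0,1]$, once for the whole construction. Let
$$T(v)=\{j:\pi_j(v_j)\ge\theta_j\}.$$
For $v\sim\mu_c$, not conditioned on $\sigma$, the events $j\in T(v)$ are independent, and
$$\mathbb E\,\beta|T(v)|\le1-|x_\sigma|,\qquad \mathbb E\,\beta\!\!\sum_{j\in T(v)}\!\!v_j\ \ge\ \mathbb E[\langle y(v),v\rangle\mid\sigma]-3\eta b. \tag{6}$$
We will replace the light part by probability $\beta$ on each product of $T(v)$.

**Other consumers:** Fix any segment $e$, possibly $e=c$. Let $w\in[0,b_e]^n$ be distributed as $1-\gamma$ times a sample from $\mu_e$. Couple $v\sim\mu_c$ with $w$ independently for each product, in such a way that $\pi_j(v_j)$ and $w_j$ are both non-decreasing functions of one uniform variable. Put
$$m=\beta\sum_j\mathbb E[\pi_j(v_j)\,w_j]\le b_e .$$
For each $\theta_j$ there is then a number $t_j=t_j(\theta_j)\in[0,b_e]$ such that, under the coupling, $w_j\ge t_j$ if $j\in T(v)$ and $w_j\le t_j$ otherwise. Define
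$$A_e(v)=\beta\sum_{j\in T(v)}t_j,\qquad B_e(w)=\beta\sum_j\max\{w_j-t_j,0\}.$$
For *all* pairs $v,w$ we have
$$\beta\sum_{j\in T(v)}w_j\le A_e(v)+B_e(w), \tag{7}$$
and equality holds under the coupling. Hence $\mathbb EA_e+\mathbb EB_e=m$, where the expectations include $\theta$. Both $A_e$ and $B_e$ satisfy the hypothesis of (C) with $b_e$ in place of $b$.

Next we show that the old light parts of the cell already give almost every $w$ a value of nearly $m$. Let
$$F(w)=\max_{v\in\sigma}\ \langle y(v),w\rangle .$$
This function is convex and takes values in $[0,b_e]$. It is $\sqrt\tau$-Lipschitz because $\|y(v)\|_2^2\le\tau$. Since the coupling is a product,
$$\mathbb E[F(w)\mid v\in\sigma]\ \ge\ \mathbb E[\langle y(v),w\rangle\mid v\in\sigma]=\sum_{j,a}z_j(a)\,\mathbb E[w_j\mid v_j=a]\ \ge\ m .$$
By (T), conditioned on $v\in\sigma$, the value $F(w)$ exceeds its unconditional median by more than $\eta b_e$ with probability at most $\eta$. So this median is at least $m-2\eta b_e$. Applying (T) again, and (C) to $B_e$, we find that except with probability $2\xi$ over $\theta$ and $w$,
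$$F(w)\ge m-3\eta b_e\quad\text{and}\quad B_e(w)\le\mathbb EB_e+\eta b_e. \tag{8}$$

**The new menu:** Call a type $v$ in a remaining cell $\sigma$ *regular* if

1. $\beta|T(v)|\le1-|x_\sigma|+\eta$,
2. $\beta\sum_{j\in T(v)}v_j\ge\mathbb E[\langle y,v\rangle\mid\sigma]-4\eta b$, and
3. $A_e(v)\le\mathbb EA_e+\eta b_e$ for every segment $e$.

By (6) and (C), each of these $K+2$ conditions fails with probability at most $\xi$ over $\theta$ and $v\sim\mu_c$. Conditioned on $\sigma$, a type is therefore regular with probability at least $1-\eta$.

Let $M'$ contain $(0,0)$ and, for every regular type of every segment, the entry
$$\Big(\frac{x_\sigma+\beta\,\mathbf 1_{T(v)}}{1+\eta},\ p_\sigma\Big).$$
By condition 1 this is a lottery. It uses at most $1/\delta+2/\beta\le3\Lambda^{k+1}$ products.

**Utilities of $v$ hardly fall:** For a type $v$ in any cell $\sigma$ of segment $c$ let
$$G(v)=\langle x_\sigma,v\rangle+\mathbb E[\langle y,v\rangle\mid\sigma]-p_\sigma\le b .$$
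By (4) and the two roundings, $\mathbb E_{\mu_c}G\ge\mathbb E_{\mu_c}u_M-\mathbb E_{\mu_c}v_{(2)}/k-3\eta b$.

A regular type gets utility at least $G(v)-5\eta b$ from her own entry. This follows from condition 2, since division by $1+\eta$ costs at most $\eta b$. All other types have total probability at most $2\eta$ and non-negative utility. Summing over the segments and averaging over $\theta$,
$$\mathbb E\,u_{M'}(v)\ge\mathbb E\,u_M(v)-S/k-10\eta W. \tag{9}$$

**Utilities of $(1-\gamma)v$ hardly rise:** Fix a segment $e$. By (5) and a union bound, with probability at least $1-\eta$ over $\theta$ and $w$, (8) holds for all remaining cells of all segments at once.

In that event, consider any entry of $M'$ that comes from a cell $\sigma$. By (7), condition 3 and (8), its utility to $w$ is at most
$$\langle x_\sigma,w\rangle+m+2\eta b_e-p_\sigma\ \le\ \langle x_\sigma,w\rangle+F(w)-p_\sigma+5\eta b_e\ \le\ u_M(w)+5\eta b_e .$$
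For the last step, let $v^*\in\sigma$ attain $F(w)$. Its old entry has $x(v^*)\ge x_\sigma+y(v^*)$ and $p(v^*)\le p_\sigma$.

Outside that event, $u_{M'}(w)\le b_e$. Summing over $e$,
$$\mathbb E\,u_{M'}((1-\gamma)v)\le\mathbb E\,u_M((1-\gamma)v)+6\eta W. \tag{10}$$
By (9) and (10) the claimed bound on $\Phi(M')$ holds on average over $\theta$. So it holds for some $\theta$. □

**3.2 The Approximation Scheme.** The construction above is used only in the analysis. The algorithm needs to know only $h$.

*Proof of Theorem 3.1.* Let $\gamma=\varepsilon$, $k=\lceil1/\varepsilon^2\rceil$ and $1/\eta=\lceil25/(\varepsilon\varepsilon')\rceil$. Apply Proposition 3.1 to the discounted optimal menu, and run CertifiedMenu for the resulting $h$. By Lemma 2.1 and Proposition 2.2,
$$\mathrm{rev}(\hat M)\ge(1-\gamma)\,opt-\frac{S/k+25\eta W}{\gamma}\ge(1-\varepsilon)\,opt-\varepsilon S-\varepsilon'W .$$
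The running time $N^{O(h^2\log(n/\eta))}$ is within the stated bound. □

**Corollary 3.1.** *Fix $\varepsilon>0$. With probability at least $1-2^{-N}$ one can find a menu of revenue at least*

1. *$opt-\varepsilon W$, in time quasi-polynomial in $N$;*
2. *$(1-\varepsilon)opt$, in time quasi-polynomial in $N$, if $H$ is bounded by a constant;*
3. *$(1-\varepsilon)opt$, in time quasi-polynomial in $N$ and $H$, if the input has a constant number of segments.*

*Proof.* The first two claims follow from $S\le W$ and (1), after rescaling $\varepsilon$.

For the third, consider the $K$ segments of the input before splitting. Let $r_c$ be the best single-price revenue from segment $c$ alone. Independence gives
$$\Pr[v_{(2)}\ge t]\le\Pr[v_{(1)}\ge t]^2\le\min\{1,r_c^2/t^2\}$$
in that segment. Hence $S\le2\sum_c\lambda_cr_c\le2K\cdot opt$. Now apply Theorem 3.1 with parameters $\varepsilon/(6K)$ and $\varepsilon/(2+2\ln H)$. □

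## 4 Black-Box Samples

For arbitrary distributions, the lower bound of [19] concerns optimal menus of exponential description length. We show that a computational obstacle remains when the benchmark is a small menu.

**Assumption 1.** *For every constant $\nu\in(0,1/2)$, no randomized algorithm with running time $2^{O(\sqrt\ell\log\ell)}$ distinguishes the following two oracles with advantage $1/3$. Both return uniform vectors $z\in\{0,1\}^\ell$ with a label. In the first, the label is $\langle z,s\rangle\bmod2$ for a fixed uniformly random $s$, flipped with probability $\nu$. In the second, it is a uniform bit.*

The algorithm of Blum, Kalai and Wasserman [6] takes time $2^{O(\ell/\log\ell)}$. A similar assumption is used in [28].

**Theorem 4.1.** *Under Assumption 1, the following task cannot be solved in time $\mathrm{poly}(n,C)$ for any sufficiently large constant $H$. Given $C$ and samples from a distribution on $[1,H]^n$, output a menu together with a polynomial time procedure for choosing a best entry. With probability at least $2/3$, its revenue must be within a factor $\frac15\ln H$ of the best menu with $C$ entries.*

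*Proof.* Let $k=\lfloor\sqrt{H/10}\rfloor$ and $\nu=1/(10k)$. We use values in $[\nu,k]$, which scale into $[1,H]$. By padding $z$ with random bits and $s$ with zeros, assume $\ell=t^2$.

Let $\mathbb F$ be a field of characteristic 2 and size $q\in[2t/\nu,4t/\nu]$, with distinct points $r_1,\dots,r_t$. View $z\in\{0,1\}^\ell$ as $t$ rows of length $t$. Let $z(\cdot):\mathbb F\to\mathbb F^t$ be the polynomial of degree below $t$ whose value at $r_i$ is row $i$. As in [1], the polynomial $R_z(r)=\langle z(r),s(r)\rangle$ has degree below $2t$, and $\sum_iR_z(r_i)=\langle z,s\rangle\bmod 2$.

**Products:** There is a product for each $(i,r,a,a')\in[k]\times\mathbb F\times\mathbb F^t\times\mathbb F$.

**Consumers:** Draw $b\in[k]$ with $\Pr[b\ge i]=1/i$. By rejection sampling from the oracle, draw $z_b$ with label 1, and $z_i$ with label 0 for all other $i\in[k]$. The consumer *desires* $(i,r,a,a')$ if $\langle z_i(r),a\rangle=a'$. She has value $b$ for desired products and value $\nu$ for all others.

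**Soundness:** With uniform labels, the desired set is independent of $b$. Fix this set, and subtract $\nu|x|$ from the price of each lottery $x$. We obtain a truthful mechanism for a single good of value $b-\nu$. It earns no more than the best posted price, which earns at most 1. So every menu has revenue at most $1+\nu$.

**Completeness:** Suppose the labels are noisy parities with $s\ne0$. For each $i\in[k]$ and each polynomial $R$ of degree below $2t$ with $\sum_jR(r_j)=1$, offer the product $(i,r,s(r),R(r))$ for a uniform $r\in\mathbb F$, at price $(1-3\nu)i$.

With probability at least $1-k\nu=0.9$, all $k$ labels of a consumer are correct. Then the entry $(b,R_{z_b})$ is on offer and gives her utility $3\nu b$. Every other entry $(i,R)$ has $R\ne R_{z_i}$. It yields a desired product with probability at most $2t/q\le\nu$, so its value is at most $2\nu b$. She therefore pays $(1-3\nu)b$. Since $\mathbb Eb\ge\ln k$, the revenue is at least $\frac34\ln k$.

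Both $n$ and the number $C$ of entries are $2^{O(t\log t)}$. For large $H$ we have $\frac15\ln H\le\frac12\ln k$, so in the parity case the supposed algorithm earns at least $3/2$ with probability $2/3$. Estimating its revenue on $O(k^2)$ fresh consumers distinguishes the two oracles. □

As observed in [19], fitting a menu of size $\mathrm{poly}(C,n,H)$ to a sample yields such a learner with essentially the same approximation ratio. So under Assumption 1 their bicriteria problem has no constant factor approximation. The benchmark here is a menu of lotteries. The theorem says nothing about competing with product prices from samples.

## 5 Conclusions and Open Problems

For utility maximizing consumers, lotteries avoid the hardness of product pricing on every explicitly given mixture of product distributions. Up to an additive $\varepsilon W$, polynomial time suffices to match the best product prices, and quasi-polynomial time suffices to match the best mechanism.

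We do not know whether the second task can be done in polynomial time. Nor do we know a multiplicative scheme for it when both $K$ and $H$ grow. A version of Proposition 3.1 with $h$ polynomial in $k$ would give one with running time quasi-polynomial in $N$ and $H$.

Our algorithms need the segments as input, and it would be interesting to work from unlabeled samples of the mixture. Finally, Lemma 2.1 relies on consumers who trade value against price. It has no evident counterpart for general min-buying or rank-buying consumers.

## A Low-Degree Approximation in Product Spaces

We use the following consequence of the switching lemma [24, Chapter 4]. A function on the uniform cube that is computed by a DNF of width $h$ has Fourier weight at most $\zeta$ above degree $O(h\log(1/\zeta))$. The transfer to other product spaces follows an idea from [5].

*Proof of Proposition 2.1.* For each coordinate $j$ choose an orthonormal basis $\chi_{j,0}=1,\chi_{j,1},\dots$, and write $f=\sum_a\hat f_a\prod_j\chi_{j,a_j}$. Let $\|a\|$ be the size of the support of $a$. The projection onto degree $d$ has squared error $\sum_{\|a\|>d}\hat f_a^2$.

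Draw independent points $w^0,w^1$, and for $s\in\{0,1\}^n$ define $F(s)=f(w_1^{s_1},\dots,w_n^{s_n})$. This is a DNF of width $h$. Its Fourier coefficient at a set $J$ is
$$\hat F(J)=\sum_a\hat f_a\prod_j\frac{\chi_{j,a_j}(w^0_j)\pm\chi_{j,a_j}(w^1_j)}2,$$
with the minus sign for $j\in J$. For fixed $j$, the factors belonging to different $a_j$ are orthogonal. They have squared norm $1/2$ if $a_j\ne0$. If $a_j=0$, the factor is 1 for $j\notin J$ and 0 for $j\in J$. Hence
$$\mathbb E\,\hat F(J)^2=\sum_{a:\ J\subseteq\mathrm{supp}(a)}2^{-\|a\|}\hat f_a^2 .$$
At least half of the subsets of $\mathrm{supp}(a)$ have size at least $\|a\|/2$. Therefore
$$\sum_{\|a\|>d}\hat f_a^2\le2\,\mathbb E\sum_{|J|>d/2}\hat F(J)^2,$$
which is at most $\zeta$ for some $d=O(h\log(1/\zeta))$. □

## B Solving the Semidefinite Program

**Formulation:** Each instance of (3) is written as $U_c(w)-(1-\gamma)\langle x,w\rangle+p=\phi_c^{\top}R\,\phi_c$ with its own matrix $R\succeq0$. This is an identity between functions of degree at most $2d$. A basis for these functions is given by the products of indicators $\mathbf 1[w_j=a]$ on at most $2d$ distinct coordinates, with one value omitted for each coordinate. Comparing coefficients gives $N^{O(d)}$ rational linear equations. The objective is linear, and its coefficients are computed exactly from the input.

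**Bounds:** Let $g$ have degree at most $d$. Group its expansion from Appendix A by supports, as $g=\sum_Jg_J$ with $g_J$ depending on $w_J$. Use $g_J(a)$ as the coefficient of $\mathbf 1[w_J=a]$. Each such event has probability at least $2^{-N}$, so the squared coefficients sum to at most $2^N\sum_J\mathbb Eg_J^2=2^N\mathbb Eg^2$. Thus every $P\in\Sigma_d$ has a Gram matrix of trace at most $2^N\mathbb EP$. In particular, $\Sigma_d$ is closed.

The caps of Lemma 2.3 have mean at most $2b_c\le2^{N+1}$. A consumer's best entry has price at most $2^N$, so its certificates under these caps have mean at most $2^{N+2}$. We may therefore bound prices by $2^{N+1}$ and all traces by a sufficiently large $B=2^{O(Nd)}$. The program still has a solution of value $\hat\Psi(U^*)$, and every solution with caps $U$ has value at most $\hat\Psi(U)$.

**Interior point:** Take $Q_c=I$, all lotteries equal to $(1/(2n),\dots,1/(2n))$, and all prices equal to $2^N$. Then $p-(1-\gamma)\langle x,w\rangle$ is a non-negative combination of entries of $\phi_c$. So $R$ can be taken as $I$ plus a non-negative diagonal matrix. This rational point satisfies the equations, and it satisfies all inequalities with slack at least $1/(2n)$.

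For a bounded semidefinite program with such a point, the ellipsoid method finds an exactly feasible rational solution within $\zeta$ of the optimum, in time polynomial in the size of the program and $\log(1/\zeta)$ [20]. For fixed caps, finding a consumer's best entry is a program of the same kind. There the price $2^N+\Gamma$ gives an interior point, after enlarging the bounds on the price and on the traces accordingly.
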